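# Essential singularity of the Parisi free energy on the de Almeida–Thouless line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-ordered exponential in Janiš's form of the Parisi formula generates an expansion of the Sherrington–Kirkpatrick free energy in the distance from the de Almeida–Thouless line. We prove that this expansion diverges at every point of the line with nonzero field, along every analytic path crossing the line transversally. Its coefficients behave as $(-1)^{n+1}KB^{-n}\Gamma(n-\frac32-2m_c)$. Here $m_c$ is the Parisi break point at the transition, $B=\pi^2m_c(1-m_c)/(2+m_c)$, and $K>0$ is explicit. The spin-glass free energy therefore has no analytic continuation through such a point, and the exponent of its singularity varies along the line. We also find the best accuracy that a truncation of the series can reach.

---

Mean-field free energies can usually be continued analytically through a phase transition. Essential singularities, at which all one-sided derivatives exist but the Taylor series diverges, are associated with short-range models [1]. The replica-symmetric phase of the Sherrington–Kirkpatrick (SK) model [2] follows the usual rule, since its free energy in a field continues across the de Almeida–Thouless (AT) line [3]. It is natural to ask whether Parisi's solution [4] does the same from the other side.

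Much is now known rigorously about that solution. Guerra and Talagrand proved that it is exact [5], and Auffinger and Chen that its order parameter is unique [6]. Toninelli [7] and Lopatto [8] showed that the AT line is the true phase boundary. Lopatto also proved that replica symmetry is broken continuously everywhere below it [9].

The means of computing near the line were supplied by Janiš [10]. He represented the free energy by a time-ordered exponential, noted that its power expansion is asymptotically exact near the AT line, and proposed to carry it to high orders. Janiš, Klíč and Ringel calculated the leading terms [11]. High orders have been generated about the zero-field critical point [12,13]. There Crisanti and Rizzo conjectured divergence, traced it to the complex singularities of $\ln\cosh$, and guessed a Borel singularity at $-\pi^2/8$ [12]. To our knowledge, convergence of the expansion about a point of the line with nonzero field has not been examined.

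The aim of this Letter is to determine the exact large-order behavior of that expansion. In a field, the separate contributions of the two nearest singularities of $\ln\cosh$ cancel in the Gaussian average. The divergence comes from their product, generated by the nonlinear term of the Parisi equation. We pass from a discontinuity at negative coupling to large orders as Bender and Wu did [14], using overlapping sectors in the manner of Ramis and Sibuya [15]. Related small-time expansions of the Burgers equation have been studied by exponential asymptotics [16].

The functional of Ref. [10] depends on the smallest overlap $q$, the length $X$ of the overlap interval, and a function $m(\lambda)$ on $[0,1]$. We set
$$b=\beta^{-2},\qquad H=\beta h>0,\qquad t=\beta^2q,\qquad \varepsilon=\beta^2X .$$
Let $G_r(x)=(2\pi r)^{-1/2}e^{-x^2/2r}$, $w(x)=G_t(x-H)$ and $\langle v\rangle=\int wv\,dx$. Primes denote derivatives in $x$. The interacting part of the free energy solves
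$$\partial_\lambda g=\frac\varepsilon2\left(g''+m(\lambda)g'^2\right),\qquad g(0,x)=g_0(x)=\ln\cosh x,\tag{1}$$
and the functional $P=-\beta f$ is
$$P=\ln2+\frac{(1-bt-b\varepsilon)^2}{4b}-\frac{b\varepsilon}2\int_0^1m(\lambda)\big(t+\varepsilon(1-\lambda)\big)d\lambda+\langle g(1)\rangle .\tag{2}$$
We write $p$ for the equilibrium value of $-\beta f$.

Put $\tau=\tanh x$ and $\chi=1-\tau^2$. The replica-symmetric value $t_0$ of $t$ solves $\langle\tau^2\rangle=bt$. As in Ref. [11], the distance from the AT line is measured by
$$\alpha=\beta^2\langle\chi^2\rangle_{t=t_0}-1 .$$
On the line $\alpha=0$ we have $\partial_t(\langle\tau^2\rangle-bt)=-2\langle\tau^2\chi\rangle\neq0$. Hence $t_0$, $\alpha$ and the replica-symmetric free energy are analytic across it. Gaussian integration by parts, as in the appendix of Ref. [8], gives there
$$-\tfrac12bt\langle\tau^2\chi\rangle\,\partial_H\alpha=\langle\tau\chi\rangle\langle x\tau\chi^2\rangle+\langle\tau\chi^2\rangle\langle\tau(\tau-x\chi)\rangle>0 .$$
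Thus $\alpha$ can serve as the parameter on any analytic path transversal to the line, for example an isotherm.

Fix a point of the line and mark its parameters by the index $c$. The break point there is [11]
$$m_c=2\langle\tau^2\chi^2\rangle/\langle\chi^3\rangle .\tag{3}$$
It satisfies $0<m_c<1$. Indeed, Proposition 5.3 of Ref. [8] states that $\beta^2\langle\chi\rangle>1$ implies $H<t_0$, and this condition holds on the line. The even part of $w\chi$ is proportional to $e^{-x^2/2t}\cosh(Hx/t)/\cosh^2x$, so it decreases in $|x|$. Integration by parts then gives $(1-m_c)\langle\chi^3\rangle=\langle\chi(\tau\chi)'\rangle>0$.

**Theorem.** *Let a real-analytic path cross the AT line transversally at a point with $h>0$, and parametrize it by $\alpha$. As $\alpha\downarrow0$ there are asymptotic expansions $p\sim\sum p_n\alpha^n$ and $\varepsilon\sim\varepsilon_1\alpha+\varepsilon_2\alpha^2+\cdots$, obtained by expanding the time-ordered exponential and solving the stationarity equations order by order. As $n\to\infty$,*
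$$p_n=(1+o(1))\,(-1)^{n+1}K\,B^{-n}\,\Gamma\!\left(n-\tfrac32-2m_c\right),\tag{4}$$
*where*
$$B=\frac{\pi^2}{4\varepsilon_1}=\frac{\pi^2m_c(1-m_c)}{2+m_c},\qquad K=\frac{m_c\,(\pi/2)^{1+2m_c}}{\sqrt{2t_c}\;\Gamma(1-m_c)^2}\exp\left(-\frac{H_c^2}{2t_c}-\frac{\pi^2\varepsilon_2}{4\varepsilon_1^2}\right).$$
*As $N\to\infty$, uniformly for $\alpha$ in some interval $(0,\alpha_0)$,*
$$p(\alpha)-\sum_{n<N}p_n\alpha^n=(1+o(1))\,\frac{p_N\alpha^N}{1+N\alpha/B}.\tag{5}$$

We begin the proof by putting the stationarity equations into a nondegenerate form. Let $\mathbb E(\nu,\lambda)$ be the evolution operator of Ref. [10], which propagates solutions of $\partial_\nu v=\varepsilon(\frac12v''+mg'v')$ from time $\lambda$ to time $\nu$. For a polynomial $\Pi$ in $g',\dots,g''''$ write
$$[\Pi](\lambda)=\langle\mathbb E(1,\lambda)\circ\Pi(\lambda)\rangle .$$

We use the following known results for $h>0$.

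* The Parisi measure is unique [6], and hence weakly continuous in $(\beta,h)$. Moments of the spatial derivatives of the solution of the Parisi equation depend continuously on the measure and the parameters, uniformly in the overlap ([6]; see also Lemmas 2.1 and 3.1 of [9]).
* The measure is the point mass at $bt_0$ for $\alpha\le0$ [8], and is not a point mass for $\alpha>0$ [7].
* In the latter case its support is an interval $[q,q+X]$, with a smooth density and atoms at the two ends (Theorem 1.1 of [9]).

For $\alpha>0$ let $m(\lambda)$ be the distribution function of this measure at $q+X(1-\lambda)$, extended continuously to $\lambda=0$. Then $p=P$. The stationarity condition and its derivatives in $\lambda$ (Lemmas 2.1 and 2.2 of [9]) read
$$[g'^2]=b\big(t+\varepsilon(1-\lambda)\big),\qquad[g''^2]=b,\qquad m=\frac{[g'''^2]}{2[g''^3]},\qquad\frac{dm}{d\lambda}=-\varepsilon M,\tag{6}$$
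where
$$M=\frac{[g''''^2]-12m[g''g'''^2]+6m^2[g''^4]}{2[g''^3]}.$$
Hence $z=(t,\varepsilon,m)\in\mathbb C^2\times C[0,1]$ solves $F(\alpha,z)=0$, with
$$\begin{aligned}F_1&=[g'^2](1)-bt,\qquad F_2=[g''^2](1)-b,\\ F_3(\lambda)&=m(\lambda)-\frac{[g'''^2](1)}{2[g''^3](1)}-\varepsilon\int_\lambda^1M(\nu)\,d\nu .\end{aligned}\tag{7}$$

At this solution the whole gradient $D_zP$ vanishes. The derivatives of $\langle g(1)\rangle$ in $m(\lambda)$, $t$ and $\varepsilon$ are $\frac\varepsilon2[g'^2](\lambda)$, $\frac12[g''](1)$ and $\frac12\int([g'']+m[g'^2])d\lambda$. From $d[g'']/d\lambda=\varepsilon m[g''^2]$ and Eq. (6) we get $[g''](\lambda)=1-bt-b\varepsilon+b\varepsilon\int_0^\lambda m$. These derivatives therefore cancel those of the explicit terms in Eq. (2).

The solution tends to $z_c=(t_c,0,m_c)$ as $\alpha\downarrow0$. To see this, note that the ratio of moments in the third equation of (6) is defined at every overlap in $[0,1]$. It converges uniformly to a continuous function with value $m_c\in(0,1)$ at $q_c$. For small fixed $\eta>0$, the distribution function at $q_c-\eta$ and $q_c+\eta$ tends to $0$ and $1$, so it eventually differs from the ratio at both points. The supporting interval must then lie between them. Thus $q\to q_c$, $X\to0$ and $m\to m_c$ uniformly.

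We next continue the evolution to complex $\varepsilon$. Put
$$a=\pi/2,\qquad A=a^2,\qquad r=|\varepsilon|\lambda .$$
The function $g_0$ is holomorphic off the two slits $\Sigma=\{iy:y\in\mathbb R,\ |y|\ge a\}$. Below, $C$ and $c$ are positive constants independent of $|\varepsilon|$ and $\lambda$.

Fix a closed interval of directions $\theta$ on which $|2\theta-\arg\varepsilon|\le\pi/2-c$. A *contour* is a doubly infinite polygonal line with finitely many corners and with directions in this interval. Its chords have directions in the same interval. A *channel* is the region between two contours a positive distance apart, or on one side of a contour. Each point of a channel lies on a contour inside it.

**(A)** *Let a channel have distance at least $\eta\in(0,1]$ from $\Sigma$, and let $m$ be complex and continuous with $|m|\le2$. For $r\le c\eta^2$, Eq. (1) has a solution holomorphic in the channel, with*
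$$|g-g_0|\le Cr/\eta^2,\qquad|\partial_x^kg|\le C_k\eta^{-k}\quad(k\ge1).\tag{8}$$
*It is holomorphic in $(\varepsilon,m)$ and restricts to the corresponding solution on any smaller channel. If $|\varepsilon|\le c\eta^2$, the functions $\mathbb E(\nu,\lambda)\circ\Pi$ exist, have bounded derivatives, and share these two properties.*

For holomorphic $v$ of at most exponential growth, put $\mathsf Q_\lambda v(x)=\int G_{\varepsilon\lambda}(x-\tilde x)v(\tilde x)d\tilde x$. The integral is along a contour, with the square root chosen so that $\mathsf Q_\lambda1=1$. By Cauchy's theorem it is independent of the contour and defines a semigroup. Choosing a contour through $x$ gives $\|\mathsf Q_\lambda\|\le C$ and $\|\partial_x\mathsf Q_\lambda\|\le Cr^{-1/2}$ in the supremum norm. The equation for $u=g'$ is
$$u(\lambda)=\mathsf Q_\lambda\tau+\frac\varepsilon2\int_0^\lambda m(\nu)\,\partial_x\mathsf Q_{\lambda-\nu}\,u(\nu)^2\,d\nu .$$
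Since $|\tau|\le C/\eta$, the right side is a contraction on a ball of radius $C/\eta$ when $r\le c\eta^2$. We solve it in a channel widened by $\eta/2$, apply Cauchy's estimates, and integrate Eq. (1) to obtain Eq. (8). The linear equation is a contraction in the norm $\|v\|+\eta\|v'\|$. Holomorphic dependence and the restriction property follow from the contraction principle. This proves (A).

All the required averages can be treated together. Let
$$U=(g,g',g'',g''',g'''',v),$$
where $v=\Pi$ up to a time $\lambda_0$ and $v=\mathbb E(\lambda,\lambda_0)\circ\Pi$ afterwards. Then
$$\partial_\lambda U=\tfrac\varepsilon2U''+\varepsilon\,\mathcal N(\lambda,U,U').\tag{9}$$
Here $\mathcal N$ is a polynomial with coefficients bounded in $\lambda$, and it does not involve the unbounded component $g$. Both $\langle g(1)\rangle$ and $[\Pi](\lambda_0)$ are components of $\langle U(1)\rangle$. Our estimates will be uniform in $\lambda_0$.

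Solutions in different channels need not coincide where the channels meet. The next estimate controls their difference.

**(B)** *Let $x=\varphi(y)+iy$ be a contour. Assume either that $\varepsilon<0$ and its slope is at most $\kappa\in(0,\frac15]$, and put $\vartheta=1-2\kappa^2$; or that $\varphi$ is constant and $|\arg(-\varepsilon)|\le\pi/4$, and put $\vartheta=\frac12$. Let $Y$ be an interval of $y$, and let $Z$ consist of pieces of fixed length, without corners, at its finite ends. Suppose that $V$ is holomorphic near this part of the contour, is bounded there with its derivatives, and vanishes at $\lambda=0$. Put $E=|V|+|V'|$. If*
$$|\partial_\lambda V-\tfrac\varepsilon2V''|\le C|\varepsilon|(E+f)$$
*with a constant $f\geq0$, then on $Y\setminus Z$*
$$E\le Cf+Ce^{-\vartheta\operatorname{dist}(y,Z)^2/2r}\sup_ZE,\tag{10}$$
*where the supremum includes all earlier times.*

Choose a cutoff $\zeta$ supported in $Y$ and equal to one on $Y\setminus Z$. Put $\tilde E=|\zeta V|+|(\zeta V)'|$, with derivatives along the contour. The kernel of $\mathsf Q_\lambda$ and its derivative are bounded by $Cr^{-1/2}G_{r/\vartheta}(y-\tilde y)$. Duhamel's formula gives
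$$\tilde E(r)\le C\int_0^r(r-\rho)^{-1/2}\,G_{(r-\rho)/\vartheta}*\big(\tilde E+f+1_ZE\big)(\rho)\,d\rho .$$
Under iteration the Gaussians combine by the semigroup law, and the time kernels sum to at most $C(r-\rho)^{-1/2}$. We may therefore drop $\tilde E$ on the right. The Gaussian tail bound then proves (B).

We now define averages in three sectors covering a punctured neighborhood of $\varepsilon=0$:
$$S^0=\{|\arg\varepsilon|<5\pi/6\},\qquad S^\pm=\{3\pi/4<\pm\arg\varepsilon<9\pi/8\}.$$
The variables $(t,H,m)$ range over a small complex neighborhood of $(t_c,H_c,m_c)$.

In $S^0$, let $I^0$ be the integral of $wU(1)$ along the line through the origin with direction $\frac14\arg\varepsilon$. This line is a contour, and $w$ decays on it. By Cauchy's theorem the direction can be held locally constant, so $I^0$ continues $\langle U(1)\rangle$ analytically.

In $S^+$, fix a large $R$ and put $x_R=R(1+6i)$. Let $I^+$ be the integral of $wU(1)$ along the path
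$$-\infty\to-x_R\to x_R\to+\infty$$
with horizontal tails. On the middle segment we use the solution in a thin channel around the line $x_R\mathbb R$. On the tails we use the solutions in the half-planes $\pm\operatorname{Re}x>1$, which are channels with vertical contours. The complex conjugate construction defines $I^-$ in $S^-$.

The three functions $I^j$ are holomorphic and have a common uniform asymptotic expansion in $\varepsilon$. Indeed, iterating the integrated form of Eq. (9) generates the time-ordered series, and (A) bounds its remainders. Apart from $g_0$, its terms are polynomials in $\tanh x$ that do not depend on the channel. In each term the path can be moved back to the real axis.

**(C)** *For $R$ large enough and $|\varepsilon|$ small,*
$$I^0-I^\pm=O(e^{-2A/|\varepsilon|})\quad\text{in }S^0\cap S^\pm .\tag{11}$$
*For $\varepsilon=-s<0$ and every $\eta>0$,*
$$I^+-I^-=O(e^{-(A-\eta)/s}).\tag{12}$$

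In $S^0\cap S^+$, a slight enlargement of the double cone $3\pi/16\le\arg(\pm x)\le\arg(1+7i)$ is a channel. It contains the line defining $I^0$ and the line $x_R\mathbb R$. We move both integration paths to the segment $[-x_R,x_R]$ with the tails $\pm(x_R+e^{i\pi/5}\mathbb R_+)$. The integrands agree on the segment. Each point of a tail is the center of a vertical segment of length $cR$ on which both solutions are defined. By (B), their difference is $O(e^{-cR^2/|\varepsilon|})$, with $c$ independent of large $R$. This and the conjugate argument prove Eq. (11).

For $\varepsilon=-s$, consider contours $x=\varphi(y)+iy$ of slope at most $\frac15$, at positive distance from $\Sigma$. Such a contour passes to the right ($+$) or left ($-$) of each slit. Two contours of the same type lie in a common channel. We thus have four solutions $U_{\sigma_1\sigma_2}$, where $\sigma_1$ refers to the upper slit and $\sigma_2$ to the lower. Let $\Delta_i$ denote the value at $\sigma_i=+$ minus that at $\sigma_i=-$.

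Two contours differing only in $\sigma_2$ can be chosen to coincide for $y\ge-a+\eta$. If their slopes are at most $\kappa$, then (B) gives on their common part
$$|\Delta_2U|+|\Delta_2U'|\le Ce^{-(1-2\kappa^2)(y+a-2\eta)^2/2r},\qquad y\ge-a+2\eta .\tag{13}$$
The reflected bound holds for $\Delta_1$. Taking $\kappa$ and $\eta$ small, we find at $x=iy$, $|y|\le3a/4$, for every $\eta>0$,
$$|\Delta_{1,2}U|+|\Delta_{1,2}U'|\le Ce^{-[(a\mp y)^2-\eta]/2r}.\tag{14}$$

The three pieces of $I^+$ use $U_{--}$, $U_{+-}$ and $U_{++}$. We deform its middle segment into
$$-x_R\to-ia/2\to ia/2\to x_R .$$
On the last leg we replace $U_{+-}$ by $U_{++}$, and on the first by $U_{--}$. By Eq. (13) with $\kappa=\frac15$ the error is $O(e^{-1.03A/s})$, since $\frac{23}{25}\cdot\frac98>1.03$. Up to such errors,
$$\begin{aligned}I^+&=\int_{-\infty}^{-ia/2}wU_{--}+\int_{-ia/2}^{ia/2}wU_{+-}+\int_{ia/2}^{\infty}wU_{++},\\ I^-&=\int_{-\infty}^{ia/2}wU_{--}+\int_{ia/2}^{-ia/2}wU_{-+}+\int_{-ia/2}^{\infty}wU_{++}.\end{aligned}$$
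The solution $U_{++}$ is holomorphic to the right of any contour of its type, and $U_{--}$ to the left. Subtraction and Cauchy's theorem therefore give
$$I^+-I^-=-i\int_{-a/2}^{a/2}w(iy)\,\Delta_1\Delta_2U(1,iy)\,dy+O(e^{-1.03A/s}).\tag{15}$$
This is the cancellation announced above. Only the mixed difference survives.

For a smooth function $\mathcal F$ of four values $W_{\sigma_1\sigma_2}$, bilinear interpolation $\tilde W$ over the unit square gives
$$\Delta_1\Delta_2\mathcal F(W)=\iint\Big(D\mathcal F(\tilde W)\,\Delta_1\Delta_2W+D^2\mathcal F(\tilde W)(\partial_1\tilde W,\partial_2\tilde W)\Big).\tag{16}$$
Here $\partial_i\tilde W$ is a convex combination of the two values of $\Delta_iW$. We apply this to $\mathcal N$ and use Eq. (14) together with $(a-y)^2+(a+y)^2\ge2A$. Then $V=\Delta_1\Delta_2U$ satisfies the hypothesis of (B) on $|y|\le3a/4$, with $f=e^{-(A-\eta)/s}$. On $Z=\{a/2<|y|\le3a/4\}$, the better of the two bounds (14) already gives $E\le Ce^{-A/s}$. Equations (10) and (15) now prove Eq. (12), and with it (C).

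For the free energy we need the discontinuity exactly.

**(D)** *Let $\varepsilon=-s$, and let $t,H,m$ be real and within $O(s)$ of $t_c,H_c,m_c$. Suppose that $m$ is continuously differentiable with $dm/d\lambda=O(s)$. Then the component $\langle g(1)\rangle$ of $I^+-I^-$ equals*
$$(1+o(1))\,2\pi i\,\frac{\sqrt\pi\,m_c\,w(0)}{\Gamma(1-m_c)^2A^{1+m_c}}\;s^{3/2+2m_c}\,e^{-A/s}.\tag{17}$$

Put $\mu=m(0)$ and make the Cole–Hopf substitution $\psi=e^{m(\lambda)g}$. The derivative $\dot m=dm/dr$ is bounded, and
$$\partial_r\psi=-\tfrac12\psi''+\dot m\,g\psi .\tag{18}$$
On the imaginary axis this is a forward heat equation in $y$.

We compare $\psi$ with the free solution $\phi=\mathsf Q_\lambda e^{\mu g_0}$ of the same type. Pushing the contours of $\phi$ onto the imaginary axis gives
$$\Delta_1\phi(r,iy)=\int_a^\infty G_r(\tilde y-y)\,j(\tilde y)\,d\tilde y ,\tag{19}$$
where $j$ is the jump of $e^{\mu g_0}$ across the slit. It satisfies $|j|\le2$ and equals $2i\sin(\pi\mu)|\cos\tilde y|^\mu$ on $(a,3a)$. In particular $|\Delta_1\phi|\le2\omega$, where
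$$\omega(r,y)=\int_a^\infty G_r(\tilde y-y)\,d\tilde y .$$

To estimate $W=\Delta_1(\psi-\phi)$, fix $r_0\le s$ and consider the region
$$0<r\le r_0,\qquad-3a/4\le y\le a-L\sqrt r ,$$
with $L$ a large constant. For each $r$, take contours that follow the imaginary axis for $|y|\le a-L\sqrt r$ and leave it with slope $\pm\frac15$. Their distance from $\Sigma$ is at least $L\sqrt r/6$. By (A), the four solutions exist on them up to time $r$, with $|g-g_0|\le1$.

Since $m$ is real and close to $m_c\in(0,1)$, we have $|g\psi|\le Ce^{2|x|}$ on these contours, uniformly in $r$. Duhamel's formula for Eq. (18) gives $|W|\le Cr$ throughout the region. The bound $|g-g_0|\le1$ also gives
$$|\Delta_1(g\psi)|\le C(1+|g_0|)\,|\Delta_1\psi|\le C\ln(1/r)\,|\Delta_1\psi| .$$
Hence, with $k(r)=C\ln(1/r)$,
$$\left|(\partial_r-\tfrac12\partial_y^2)W\right|\le k(r)\,(|W|+2\omega).$$

On the right boundary $\omega$ is a positive constant, so $|W|\le Cr\omega$. On the left boundary, Eqs. (14) and (19) give $|W|\le Ce^{-3A/2r_0}$. Put $\ell(r)=\int_0^rk$. The function
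$$e^{\ell(r)}\left\{\big(Cr+2\ell(r)\big)\,\omega+Ce^{-3A/2r_0}\right\}$$
is a supersolution, while $|W|$ is a subsolution wherever it is nonzero. The maximum principle at $r=r_0$ therefore gives, for every $r\le s$,
$$|W|\le Cr\ln(1/r)\,\omega+Ce^{-3A/2r}.$$

For $|y|\le a/2$, Laplace's method shows that the integral (19) is of exact order $r^\mu\omega$. Also $\omega\ge c\sqrt r\,e^{-9A/8r}$ there. Since $m_c<1$, the correction $W$ is negligible. Using $\sin(\pi\mu)\Gamma(1+\mu)=\pi\mu/\Gamma(1-\mu)$, and treating the lower slit by reflection, we obtain
$$\Delta_{1,2}\psi=\pm(1+o(1))\,\frac{i\sqrt{2\pi}\,\mu}{\Gamma(1-\mu)}\,\frac{r^{1/2+\mu}}{(a\mp y)^{1+\mu}}\;e^{-(a\mp y)^2/2r}.\tag{20}$$
This holds uniformly for $|y|\le a/2$ and $r\le s$, for either value of the remaining index.

On this segment all four functions $\psi$ equal $\cos^\mu y+O(s)$. We apply Eq. (16) to $g\psi=m^{-1}\psi\ln\psi$. By Eqs. (18) and (20), $V=\Delta_1\Delta_2\psi$ satisfies
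$$\left|(\partial_r-\tfrac12\partial_y^2)V\right|\le C|V|+Cs^{1+2\mu}e^{-A/s}.$$
It vanishes initially and is $O(e^{-9A/8s})$ at $y=\pm a/2$. The maximum principle gives $V=O(s^{2+2\mu}e^{-A/s})$.

Finally we apply Eq. (16) to $g=m^{-1}\ln\psi$ at $r=s$:
$$\Delta_1\Delta_2g=-(1+o(1))\,\frac{2\pi\mu}{\Gamma(1-\mu)^2}\,\frac{s^{1+2\mu}\,e^{-(A+y^2)/s}}{(A-y^2)^{1+\mu}\cos^{2\mu}y}+O(s^{2+2\mu}e^{-A/s}).$$
The Gaussian integral in Eq. (15) supplies a factor $\sqrt{\pi s}$. As $\mu=m_c+O(s)$, this proves (D).

We can now solve the stationarity equations in the three sectors. Substituting $I^j$ for the averages in Eqs. (2) and (7) defines holomorphic maps $P^j$ and $F^j$. Their asymptotic expansions in $\varepsilon$ are independent of $j$. In slightly smaller sectors, Cauchy's estimates show that their second derivatives are bounded and that $D_zF^j$ tends to a common limit $J$ at $(0,z_c)$.

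At that point $F_1$ and $F_2$ have zero derivative in $m$, and $D_mF_3$ is the identity. For $m=m_c$ we have $g'(1)=\tau-\varepsilon(1-m_c)\tau\chi+O(\varepsilon^2)$, which gives
$$\frac{\partial(F_1,F_2)}{\partial(t,\varepsilon)}=-2\begin{pmatrix}\langle\tau^2\chi\rangle&(1-m_c)\langle\tau^2\chi\rangle\\(1-2m_c)\langle\chi^3\rangle&(1-m_c)^2\langle\chi^3\rangle\end{pmatrix}.$$
The determinant is $4m_c(1-m_c)\langle\tau^2\chi\rangle\langle\chi^3\rangle>0$, so $J$ is invertible. At $t=t_0$, $\varepsilon=0$ we have $(F_1,F_2)=(0,b\alpha)$. Since $b_c=(1+m_c/2)\langle\chi^3\rangle$, the solution $z_c+\alpha z_1$ of the linearized equations has
$$\varepsilon_1=\frac{2+m_c}{4m_c(1-m_c)}>0,$$
in agreement with Ref. [11].

Let $\alpha$ be small and lie in a slightly narrowed $S^j$. On the ball $\|z-z_c-\alpha z_1\|\le c|\alpha|$, the component $\varepsilon$ stays inside $S^j$. The map $z\mapsto z-J^{-1}F^j(\alpha,z)$ is a contraction of this ball, because $F^j=O(\alpha^2)$ at its center. Its fixed point $z^j(\alpha)$ is holomorphic. Comparison with truncations shows that $z^j$ is asymptotic to the unique formal power-series solution. Put $p^j(\alpha)=P^j(\alpha,z^j(\alpha))$.

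The map $F^0$ is injective on the convex set of real $z$ near $z_c$ with $\varepsilon>0$, since its derivative there is close to $J$. Thus $z^0$ is the equilibrium solution for small $\alpha>0$, and $p^0=p$. This establishes the expansions in the theorem. On the overlaps, Eq. (11) gives
$$\|z^0-z^\pm\|+|p^0-p^\pm|=O(e^{-3B/2|\alpha|}).\tag{21}$$

The gradient $D_zP^0(\alpha,z^0)$ vanishes for $\alpha>0$, and hence identically. By Eqs. (11) and (21) and Cauchy's estimates, $D_zP^\pm(\alpha,z^\pm)$ is exponentially small on an open subsector. It is also bounded and holomorphic in its whole sector. The two-constants theorem, applied in the rescaled regions $\xi/2<|\alpha|<2\xi$, gives
$$D_zP^\pm(\alpha,z^\pm)=O(e^{-c/\xi})\qquad\text{at }\alpha=-\xi<0 .\tag{22}$$

At $\alpha=-\xi$ the solutions $z^\pm$ are complex conjugates. Their mean $z^*$ is real and has $\varepsilon=-s$, with $s=\varepsilon_1\xi-\varepsilon_2\xi^2+O(\xi^3)$. The equations $F_3^\pm=0$ show that $z^*$ satisfies the hypotheses of (D). Expanding $F^\pm$ about their zeros gives
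$$F^+(\alpha,z^*)-F^-(\alpha,z^*)=-(J+o(1))(z^+-z^-).$$
Hence $\|z^+-z^-\|=O(e^{-(A-\eta)/s})$ by Eq. (12). With $\eta$ small, Eq. (22) and Taylor's formula give $p^\pm-P^\pm(\alpha,z^*)=O(e^{-(A+c)/s})$. The discontinuity of the order parameters therefore does not contribute at leading order. Since $A/s=B/\xi+A\varepsilon_2/\varepsilon_1^2+O(\xi)$, statement (D) yields
$$D(\xi):=\frac{p^+(-\xi)-p^-(-\xi)}{2\pi i}=(1+o(1))\,K\,(\xi/B)^{3/2+2m_c}\,e^{-B/\xi}.\tag{23}$$

It remains to cut a small disc of radius $\xi_0$ along the rays $\arg\alpha=\pm4\pi/5$ and $\arg\alpha=\pi$. We add the Cauchy integrals of $p^0,p^+,p^-$ over the boundaries of the three pieces. For $0<\alpha<\xi_0/2$,
$$p(\alpha)=-\int_0^{\xi_0}\frac{D(\xi)}{\xi+\alpha}\,d\xi+\tilde p(\alpha),$$
where $\tilde p$ comes from the circle and the first two rays. By Eq. (21), its $N$th coefficient is $O(N!\,(3B/2)^{-N})$. The same bound holds for its $N$th remainder divided by $\alpha^N$. Both are negligible in Eqs. (4) and (5).

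The $N$th coefficient of the integral is $(-1)^{N+1}\int D(\xi)\xi^{-N-1}d\xi$. With the substitution $\xi\mapsto B/\xi$, Eq. (23) turns it into the Gamma integral in Eq. (4). The $N$th remainder is the same integral with the extra factor $\alpha^N/(1+\alpha/\xi)$. The weight concentrates at $\xi=B/N$, and the ratio $(1+N\alpha/B)/(1+\alpha/\xi)$ lies between $1$ and $N\xi/B$ for every $\alpha>0$. This gives Eq. (5) uniformly and completes the proof. ∎

The theorem settles how accurate the scheme of Ref. [10] can be near the line without resummation. By Eqs. (4) and (5), high partial sums fall alternately above and below the true value. The best order is $N\sim B/\alpha$, and Stirling's formula gives, as $\alpha\downarrow0$,
$$\min_N\Big|p(\alpha)-\sum_{n<N}p_n\alpha^n\Big|=(1+o(1))\,K\sqrt{\pi/2}\;(\alpha/B)^{2+2m_c}\,e^{-B/\alpha}.$$
Because the expansion holds in a complex sector, it can be differentiated term by term. Along an isotherm, the expansion of the magnetization therefore diverges as well.

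To conclude, at every point of the AT line with nonzero field the spin-glass free energy of the SK model has an essential singularity, while the replica-symmetric free energy is analytic there. In the variable $\beta^2X$, the divergence is governed by $\pi^2/4$, twice the value associated with a single singularity of $\ln\cosh$. In the variable $\alpha$, both the growth rate and the exponent $\frac32+2m_c$ depend only on the break point. The high orders of the free-energy expansion thus determine $m_c$. Our estimates are not uniform as $h\to0$, and the zero-field critical point is not covered.
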